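# Histogram Models of Nuclear-Norm Criteria for Domain Adaptation: The Worst-Case Distortion Is Θ(√(d/log d))

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric criteria for domain adaptation are built from nuclear norms of concatenated feature vectors, while statistical criteria are built from pooled distributions. We ask whether the first can be simulated by the second. Each sample is replaced by a histogram on arbitrarily many bins, and the nuclear norm of a group by the sum of the square roots of its pooled bin masses. For one fixed labeling, the simulation can be made exact. If a single encoding must serve every subset of samples, as when labels are unknown, the worst-case multiplicative distortion in feature dimension $d$ is $\Theta(\sqrt{d/\log d})$. A data-independent encoder attains this order. The lower bound persists when the square root is replaced by arbitrary nondecreasing concave functions vanishing at zero. The same order is optimal for linear embeddings of trace Lasso norms into $L_1$. The bounds hold up to absolute constants and concern the nuclear-norm terms, not their differences.

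## 1 Introduction

Unsupervised domain adaptation (UDA) seeks representations that separate classes and agree across domains, without access to target labels. Luo, Ren, Xu and Liu [1] distinguish two ways of formalizing this goal. 1) *Statistical*: a group of samples is a distribution, and merging groups adds their masses. 2) *Geometric*: a group of samples is a matrix, and merging groups concatenates their columns. Their GOAL model takes the second route, with the transferability and discriminability criteria

$$
\mathcal L_{\rm TB}=\sum_{i=1}^k\big(\|Z_i^s\|_*+\|Z_i^t\|_*-\|Z_i\|_*\big),\qquad
\mathcal L_{\rm DB}=\sum_{i=1}^k\|Z_i\|_*-\|Z\|_* . \tag{1}
$$

Here $Z_i=[Z_i^s,Z_i^t]$ holds the source and target features of class $i$, and $Z=[Z_1,\dots,Z_k]$.

The two descriptions coincide in one case. If all second-moment matrices are diagonal, their diagonals are histograms. Concatenation adds the histograms, and the nuclear norm becomes a Hellinger affinity to counting measure. The configuration that GOAL aims for, mutually orthogonal class subspaces, has this form after a rotation. It is therefore natural to ask whether the nuclear norm sees anything that histograms cannot.

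We study three problems. **1)** Can histograms reproduce (1) when the labels are given? **2)** How much accuracy is lost when the histograms must be chosen first? This is the relevant order in UDA, where pseudo-labels and mini-batches can turn any subset into a class matrix. **3)** Which encoding loses the least? Our contributions are as follows.

- For one fixed labeling, histograms reproduce every term of (1) exactly.
- Over all subsets, the optimal worst-case distortion has order $\sqrt{d/\log d}$. No bin-wise concave criterion in the sense of Definition 1 improves this order, whatever the number of bins.
- We construct an encoder that attains the order and treats each sample separately. It also gives order-optimal embeddings of trace Lasso norms into $L_1$.

Section 2 reviews related work. Section 3 states the main results, Section 4 presents the encoder, and Section 5 gives a small example. Section 6 concludes.

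## 2 Related Works

**Nuclear norms of concatenations.** Qiu and Sapiro [2] used the gap in the triangle inequality for concatenations to learn orthogonal classes, and Lezama et al. [3] made it a loss for deep networks. Luo et al. [1] added the transferability term and analyzed the balance between the two. Grave, Obozinski and Bach [4] introduced the trace Lasso $w\mapsto\|Z\,\mathrm{diag}(w)\|_*$. They showed that it includes the non-overlapping group Lasso and, for unit columns, lies between $\ell_2$ and $\ell_1$. Our axis-aligned models are the values of weighted overlapping group norms [5] at indicator vectors.

**Approximation and embedding.** Devanur et al. [6] study how well one class of submodular functions approximates another. For monotone submodular functions on $n$ elements, they place the loss of coverage approximations between $\Omega(n^{1/3}/\log^2 n)$ and $O(\sqrt n\log n)$. The trace class does not embed into $L_1$ [7], [8]; see also [9]. That statement concerns the whole matrix space, whereas a trace Lasso norm lives on a subspace with an unconditional basis.

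**Techniques.** Klartag and Regev [10] used hypercontractivity to show that random subspaces sample small sets well. Our lower bound builds on this idea and on the level-one inequality [11]. The upper bound uses the random grids of Datar et al. [12], a greedy choice of balls in the manner of Mettu and Plaxton [13], and a standard net of the $\ell_1$ ball.

**Current Challenges.** The Frobenius norm gives distortion $\sqrt d$. We know of no earlier improvement, and of no growing lower bound, for nuclear norms of column subsets. Two difficulties arise.

1) An encoder must recognize high rank even when all samples share a large common component.

2) A lower bound must cover histograms that depend arbitrarily on the whole data set.

## 3 Theoretical Analysis

Let $Z=[z_1,\dots,z_n]\in\mathbb R^{d\times n}$ have nonzero columns, with $d\ge2$. For $S\subseteq[n]$, let $Z_S$ be the corresponding column submatrix and put $f(S)=\|Z_S\|_*$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. ***All proofs are in the supplementary material.***

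### 3.1 Statistical Views and Definitions

**Definition 1.** Let $\Omega$ be a finite set of bins. Give each sample a histogram $p_j:\Omega\to[0,\infty)$, and put $p_S=\sum_{j\in S}p_j$. A set function $g$ is:

**(i)** an *axis-aligned model* if $g(S)=\sum_\omega\sqrt{p_S(\omega)}$;

**(ii)** a *concave model* if $g(S)=\sum_\omega\varphi_\omega(p_S(\omega))$, where each $\varphi_\omega$ is concave and nondecreasing with $\varphi_\omega(0)=0$.

An axis-aligned model is the nuclear norm of the concatenation of the matrices $\mathrm{diag}(\sqrt{p_j})$, $j\in S$. Concave models also include Rényi affinities of order in $(0,1)$ to a fixed reference, and coverage functions. Criteria that couple different bins, such as Wasserstein distances, are outside the definition.

Both classes are convex cones. The axis-aligned cone is closed, since it is generated by a compact subset of the hyperplane $g([n])=1$. Replacing its sum over bins by an integral therefore produces no new functions.

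**Definition 2.** The *distortion* $D_{\rm ax}(Z)$ is the infimum of all $D$ for which some axis-aligned model satisfies

$$
g(S)\le f(S)\le D\,g(S)\qquad\text{for all }S\subseteq[n].
$$

The distortion $D_{\rm con}(Z)$ is defined in the same way with concave models.

Clearly $D_{\rm con}(Z)\le D_{\rm ax}(Z)$. The one-bin model $g(S)=\|Z_S\|_F$ gives $D_{\rm ax}(Z)\le\sqrt d$.

### 3.2 Motivation: Known Labels

A family of sets is *laminar* if any two members are disjoint or nested. For a fixed labeling, the sets occurring in (1) form such a family.

**Theorem 1.** *For every $Z$ and every laminar family $\mathcal F$, some axis-aligned model satisfies $g(S)=f(S)$ for all $S\in\mathcal F$.*

Thus one evaluation of (1) cannot distinguish geometric features from histograms. The histograms in Theorem 1 depend on the labeling, and we next determine the cost of removing this dependence.

### 3.3 Limits of Label-Free Models

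**Theorem 2.** *There are absolute constants $c,C>0$ such that, for every $d\ge2$:*

**(i)** *every $Z$ with $d$ rows satisfies $D_{\rm ax}(Z)\le C\sqrt{d/\ln d}$;*

**(ii)** *some $Z$ with $d$ rows satisfies $D_{\rm con}(Z)\ge c\sqrt{d/\ln d}$.*

Theorem 2(i) shows that the Frobenius bound can be improved by a factor of order $\sqrt{\log d}$, for any sample size. Theorem 2(ii) shows that nothing more can be gained in the worst case, even with other concave functions.

The lower bound compares two random batches. Let $s$ be the power of two with $d\le s<2d$, and set

$$
Q=\{1,2,4,\dots,s\},\qquad r=\lceil1040\ln s\rceil .
$$

Take standard Gaussian vectors $y,y_1,\dots,y_s\in\mathbb R^d$, a standard Gaussian matrix $G\in\mathbb R^{d\times r}$, and uniform unit vectors $w_1,\dots,w_s\in\mathbb R^r$, all independent. Define

$$
u_j=\frac{y+y_j}{\sqrt2},\qquad v_j=Gw_j,\qquad U=[u_1,\dots,u_s],\qquad V_q=[v_1,\dots,v_q].
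$$

**Theorem 3.** **(i)** *For every measurable $h:\mathbb R^d\to[0,1]$,*

$$
\mathbb E\min\Big\{1,\sum_{j\le s}h(u_j)\Big\}\le60\sum_{q\in Q}\Big(\frac sq\Big)^{1/4}\,\mathbb E\min\Big\{1,\sum_{j\le q}h(v_j)\Big\}.
$$

**(ii)** *$\mathbb E\|U\|_*\ge d\sqrt{s/6}$ and $\mathbb E\|V_q\|_*\le\sqrt{rqd}$.*

The batch $U$ has full rank and a common component, while each $V_q$ has rank $O(\log d)$. By (i), no bin can give $U$ a much larger value than the weighted low-rank batches. By (ii), the nuclear norm does so by a factor of order $\sqrt{d/\log d}$.

### 3.4 Sample Size and Embeddings

**Corollary 1.** **(i)** *Both distortions satisfy $D(Z\otimes Z')\ge D(Z)D(Z')$. Hence, for each $\varepsilon>0$, there is $C_\varepsilon$ such that for infinitely many $d$, some $Z$ with $d$ rows and at most $d^{C_\varepsilon}$ columns has $D_{\rm con}(Z)\ge d^{1/2-\varepsilon}$.*

**(ii)** *Over all $Z$ with $d$ rows, the worst-case distortion of the best linear embedding of the norm $w\mapsto\|Z\,\mathrm{diag}(w)\|_*$ into $L_1$ is $\Theta(\sqrt{d/\log d})$.*

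By (i), nearly the full gap already occurs with polynomially many samples. By (ii), subspaces of the trace class with a 1-unconditional basis need not embed uniformly into $L_1$.

## 4 An Order-Optimal Model

### 4.1 Construction

The improvement over the Frobenius norm is asymptotic, and we do not optimize constants. Assume $d\ge2^{48}$, and put

$$
t=\lfloor(\log_2d)/48\rfloor,\qquad L=16t,\qquad M=2^L,
$$

so that $M^3\le d$. For each scale $\eta\in\{1,\frac12,\frac14,\dots\}$, carry out two steps, with all choices independent.

1. **Grid.** Draw a standard Gaussian $\Gamma_\eta\in\mathbb R^{L\times d}$ and a uniform $\theta_\eta\in[0,1]^L$. The cell of $x\in\mathbb R^d$ is $c_\eta(x)=\lfloor\Gamma_\eta x/\eta+\theta_\eta\rfloor\in\mathbb Z^L$.
2. **Marks.** Give each cell $c$ a mark $\xi_\eta(c)$, equal to $M$ with probability $1/M$ and to $0$ otherwise.

A bin is one outcome of these choices. The histogram of a sample $z$ is the random variable

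$$
\Phi(z)=|z|^2\sum_\eta\eta^2\,\xi_\eta\big(c_\eta(z/|z|)\big).
$$

### 4.2 Analysis

**Theorem 4.** *There is an absolute constant $C_0$ such that, for $d\ge2^{48}$ and every $Z$ with $d$ rows,*

$$
\frac{\|Z\|_*}{8\sqrt d}\le\mathbb E\Big(\sum_j\Phi(z_j)\Big)^{1/2}\le\frac{C_0\|Z\|_*}{\sqrt t}.
$$

The encoder responds to how well the sample directions can be clustered. A nuclear norm of order $\sqrt d\,\|Z\|_F$ forces them into many cells, which gives the lower bound. A small nuclear norm places them close to a small net, which gives the upper bound.

## 5 Numerical Example

Write $I(A;B)=f(A)+f(B)-f(A\cup B)$, which is one summand of $\mathcal L_{\rm TB}$. Every axis-aligned model obeys the Hlawka-type inequality

$$
g(12)+g(13)+g(23)\le g(1)+g(2)+g(3)+g(123). \tag{2}
$$

Indeed, $\sqrt x$ is a positive mixture of the functions $1-e^{-\lambda x}$, and for these the right side minus the left side is $\prod_j(1-e^{-\lambda p_j})$. Inequality (2) says that transferability to a pooled source is at most the sum of the separate transferabilities.

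Three unit vectors at $120^\circ$ in the plane violate this. Singletons, pairs and the triple have nuclear norms $1$, $\sqrt{2+\sqrt3}$ and $\sqrt6$. Hence $I(1;23)\approx0.482$, while $I(1;2)+I(1;3)\approx0.136$. By (2),

$$
D_{\rm ax}\ge\frac{3\sqrt{2+\sqrt3}}{3+\sqrt6}>1.0635 .
$$

By Corollary 1(i), the tensor powers of this configuration are explicit matrices with $n$ columns and $D_{\rm ax}\ge n^{0.056}$.

## 6 Conclusion

The nuclear-norm terms of GOAL have an exact histogram description for each fixed labeling. A description valid for all subsets loses a factor $\Theta(\sqrt{d/\log d})$ in the worst case, for axis-aligned and concave models alike. The optimal dependence on the sample size $n$, and the distortion of features learned in practice, remain open.

## Supplementary Material

### A. Proof of Theorem 1

Add $[n]$ and all singletons to $\mathcal F$, and argue by induction on the resulting tree. A singleton needs one bin, with $p_j=|z_j|^2$.

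Let $S$ have children $S_1,\dots,S_k$, with models $g_i$ on bins $\Omega_i$ that are exact on their subtrees. Put $a_i=f(S_i)$. Then

$$
|a|\le f(S)\le\sum_ia_i .
$$

The right inequality is the triangle inequality. For the left, choose $W_i$ of spectral norm at most one with $\langle W_i,Z_{S_i}\rangle=a_i$. The matrix $[a_1W_1,\dots,a_kW_k]/|a|$ has spectral norm at most one, and its inner product with $Z_S$ is $|a|$.

The disjoint union of the bins gives a model that extends every $g_i$ and has value $\sum_i a_i$ at $S$.

For a second model, discard empty bins. Then $\pi_i=\sqrt{p_{S_i}}/a_i$ is a probability distribution on $\Omega_i$. On $\prod_i\Omega_i$, put $\pi=\bigotimes_i\pi_i$ and

$$
\tilde p_j(\omega)=\frac{\pi(\omega)^2}{\pi_i(\omega_i)^2}\,p_j(\omega_i),\qquad j\in S_i .
$$

This model also extends every $g_i$. Its value at $S$ is $\sum_\omega\pi(\omega)|a|=|a|$. A convex combination of the two models has value $f(S)$ at $S$. ∎

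### B. Proof of Theorem 3

Let $\gamma$ be a standard Gaussian vector, and put $T_\rho F(x)=\mathbb EF(\rho x+\sqrt{1-\rho^2}\,\gamma)$. Norms and inner products of functions refer to Gaussian measure. The operator $T_\rho$ is self-adjoint and multiplies Hermite polynomials of degree $k$ by $\rho^k$. We use two classical facts.

- **Hypercontractivity [14].** For $0\le\rho\le1$, $\|T_\rho F\|_2\le\|F\|_{1+\rho^2}$.
- **Concentration [15].** If $F$ is $\alpha$-Lipschitz, then $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2\alpha^2/2}$ for all real $\lambda$, and $\Pr(F\ge\mathbb EF+u)\le e^{-u^2/(2\alpha^2)}$ for $u\ge0$.

**Part (i).** The claim is trivial if $h=0$ or $h=1$ almost everywhere, so exclude these cases. Put

$$
H=sh,\qquad T=T_{1/\sqrt2},\qquad\phi=TH,\qquad\ell=\sqrt{\ln s}.
$$

Then $\phi$ is smooth and $0<\phi<s$. Conditioning on $y$ and applying Jensen's inequality bounds the left side of (i) by

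$$
P:=\mathbb E\min\{1,\phi\}\in(0,1].
$$

*Step 1: regularity of $\phi$.* Let $\zeta=\sqrt{\ln(s/\phi)}$. We have $\nabla\phi(y)=\mathbb E[\gamma H((y+\gamma)/\sqrt2)]$. Apply Jensen's inequality to the law of $\gamma$ reweighted by $H((y+\gamma)/\sqrt2)/\phi(y)$. For each unit vector $e$, this gives

$$
\exp\big(\lambda\langle e,\nabla\phi\rangle/\phi\big)\le(s/\phi)\exp(\lambda^2/2).
$$

Taking $\lambda=\sqrt2\,\zeta$ yields $|\nabla\phi|\le\sqrt2\,\zeta\phi$, so $|\nabla\zeta|\le1/\sqrt2$. For fixed $x$, the function $\gamma\mapsto\zeta((x+\gamma)/\sqrt2)$ is therefore $\frac12$-Lipschitz, with mean $T\zeta(x)$.

Define $b=(\ell-T\zeta)_+$, so that $0\le b\le\ell$. Since $\ln\phi=\ell^2-\zeta^2\le2\ell(\ell-\zeta)$, concentration gives

$$
T(\phi^\theta)\le\exp\big(2\theta\ell b+\theta^2\ell^2/2\big),\qquad\theta\ge0. \tag{3}
$$

Suppose $b=b(x)>0$. With probability at least $1-e^{-b^2/2}$, the point $(x+\gamma)/\sqrt2$ satisfies $\zeta\le\ell-b/2$. At such a point, $\ln\phi\ge\ell b/2\ge b^2/2$. Hence

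$$
T\big(\min\{1,1/\phi\}\big)\le2e^{-b^2/2}, \tag{4}
$$

and this is trivially true when $b=0$.

*Step 2: choice of a layer.* For integers $i\ge0$, put $A_i=\mathbb E[H\,\mathbf 1\{i\le b^2<i+1\}]$. By self-adjointness and (4),

$$
P=\mathbb E\big[H\;T(\min\{1,1/\phi\})\big]\le2\sum_ie^{-i/2}A_i .
$$

Since $\sum_ie^{-i/4}<5$, some $i$ has $A_i\ge Pe^{i/4}/10$. Fix this $i$, and write

$$
F=H\,\mathbf 1\{i\le b^2<i+1\},\qquad A=\mathbb EF=A_i\le s .
$$

Because $P\le1$,

$$
\min\{A,A^{1/4}\}\ge Pe^{i/16}/10. \tag{5}
$$

*Step 3: pair correlations.* Let $m=\langle w_1,w_2\rangle$ and $\tau=|m|$. Given $m$, the mean of $F(v_1)F(v_2)$ is $\langle F,T_mF\rangle$. By the Hermite expansion, this is at most $\langle F,T_\tau F\rangle$.

Suppose $\tau\le\frac12$, and set $\theta=2\tau$. Hypercontractivity gives

$$
\langle F,T_\tau F\rangle=\|T_{\sqrt\theta}\,TF\|_2^2\le\|TF\|_{1+\theta}^2 .
$$

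Since $0\le TF\le\phi$, inequality (3) gives

$$
\|TF\|_{1+\theta}^{1+\theta}\le\mathbb E[F\,T(\phi^\theta)]\le A\exp\big(2\theta\ell\sqrt{i+1}+\theta^2\ell^2/2\big).
$$

Raising this to the power $2/(1+\theta)\in[1,2]$, we obtain

$$
\langle F,T_\tau F\rangle\le A\max\{1,A\}\exp\big(8\tau\ell\sqrt{i+1}+4\tau^2\ell^2\big). \tag{6}
$$

If $\tau>\frac12$, then (6) still holds, because $\langle F,T_\tau F\rangle\le\mathbb EF^2\le sA\le Ae^{4\tau^2\ell^2}$.

By the arithmetic–geometric mean inequality, the exponent in (6) is at most

$$
\frac{i+1}{16}+260\,m^2\ell^2\le\frac{i+1}{16}+\frac{rm^2}4 .
$$

The moments of $m$ satisfy

$$
\mathbb Em^{2k}=\frac{(2k-1)!!}{r(r+2)\cdots(r+2k-2)}\le\frac{(2k-1)!!}{r^k}.
$$

Comparison with a Gaussian variable gives $\mathbb Ee^{rm^2/4}\le\sqrt2$. Therefore

$$
\mathbb EF(v_1)F(v_2)\le2e^{i/16}A\max\{1,A\}. \tag{7}
$$

*Step 4: choice of a batch size.* As $A\le s$, there is $q\in Q$ such that $\kappa=q/s$ satisfies $\frac12<\kappa\max\{1,A\}\le1$. Put

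$$
Y=\frac1s\sum_{j\le q}F(v_j)\le\sum_{j\le q}h(v_j),\qquad B=3e^{i/16}.
$$

Then $\mathbb EY=\kappa A$. By $F\le s$ and (7),

$$
\mathbb EY^2\le\kappa A+2e^{i/16}\kappa^2A\max\{1,A\}\le B\kappa A .
$$

Since $B\ge2$, we have $\min\{1,Y\}\ge2Y/B-Y^2/B^2$. Hence $\mathbb E\min\{1,Y\}\ge\kappa A/B$. Using (5),

$$
\kappa^{-1/4}\,\mathbb E\min\{1,Y\}\ge\frac{\kappa^{3/4}A}B\ge\frac{\min\{A,A^{1/4}\}}{2B}\ge\frac P{60}.
$$

This proves (i).

**Part (ii).** Let $W=[y_1,\dots,y_s]$ have singular values $\sigma_i$. Averaging over $y$ gives $\mathbb E\|U\|_*\ge\mathbb E\|W\|_*/\sqrt2$. Also,

$$
\mathbb E\sum_i\sigma_i^2=sd,\qquad\mathbb E\sum_i\sigma_i^4=sd(s+d+1)\le3s^2d .
$$

Hölder's inequality yields $\mathbb E\|W\|_*\ge(sd)^{3/2}/(3s^2d)^{1/2}=d\sqrt{s/3}$. Finally, $V_q$ has rank at most $r$ and $\mathbb E\|V_q\|_F^2=qd$, which gives the second bound. ∎

### C. Proof of Theorem 4

By homogeneity, assume $\|Z\|_F=1$. Put $x_j=z_j/|z_j|$ and $\mu_j=|z_j|^2$, and regard $\mu$ as a probability measure on the points $x_j$. Write

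$$
\Lambda=\|Z\|_*\ge1,\qquad g=\mathbb E\Big(\sum_j\Phi(z_j)\Big)^{1/2}.
$$

Consider one coordinate of $c_\eta(x)-c_\eta(x')$. Let $\Delta\sim N(0,|x-x'|^2/\eta^2)$ be the corresponding coordinate of $\Gamma_\eta(x-x')/\eta$. Given $\Delta$, the cell difference vanishes with probability $(1-|\Delta|)_+$, and its absolute value is at most $|\Delta|+1$.

**Lower bound.** Keeping only the scale $\eta=1$ and using concavity gives

$$
g\ge\sum_j\mu_j\,\mathbb E\sqrt{\xi_1(c_1(x_j))}=M^{-1/2}. \tag{8}
$$

Let $R_j\le2$ be the least radius for which the closed ball about $x_j$ has mass at least $M^{-2}$. Scan these balls in order of increasing radius, and keep each one that is disjoint from those already kept. At most $M^2$ balls are kept, and every $x_j$ lies within $2R_j$ of a kept center.

For each $j$ with $R_j>0$, choose a scale $\eta_j$ with $\eta_j\le R_j\le2\eta_j$. Summing over these $j$, put

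$$
\beta=\sum_j\mu_j\eta_j^2,\qquad X=\sum_j\mu_j\eta_j^2\,\xi_{\eta_j}(c_{\eta_j}(x_j)).
$$

Split $Z$ into its projection on the span of the kept centers and the remainder. The projection has rank at most $M^2$, and the remainder has Frobenius norm at most $4\sqrt\beta$. Thus

$$
\Lambda\le M+4\sqrt{d\beta}. \tag{9}
$$

We have $X\le\sum_j\Phi(z_j)$ and $\mathbb EX=\beta$. The mean product of the marks of $x_i$ and $x_j$ falls into three cases.

- If $\eta_i\ne\eta_j$, it equals $1$.
- If $\eta_i=\eta_j\le|x_i-x_j|$, each cell coordinate agrees with probability at most $1/\sqrt{2\pi}<\frac12$. The cells agree with probability at most $1/M$, so the mean product is at most $2$.
- If $\eta_i=\eta_j>|x_i-x_j|$, it is at most $M$. For fixed $j$, these indices $i$ have total mass below $M^{-2}$.

It follows that $\mathbb EX^2\le2\beta^2+\beta/M$. If $\beta\ge1/M$, Hölder's inequality gives

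$$
g\ge\mathbb E\sqrt X\ge\frac{(\mathbb EX)^{3/2}}{(\mathbb EX^2)^{1/2}}\ge\sqrt{\beta/3}.
$$

If $\beta<1/M$, the same conclusion follows from (8). Moreover, (8) and $M^3\le d$ give $M\le\sqrt d\,g$. Now (9) yields $\Lambda\le(1+4\sqrt3)\sqrt d\,g\le8\sqrt d\,g$.

**Upper bound.** *Step 1: a small net.* Use the left singular vectors of $Z$ as coordinates, so that $\sum_j\mu_jx_{ji}^2=\sigma_i^2$ with $\sigma_1\ge\sigma_2\ge\cdots$. In the span of the first $t$ coordinates, let

$$
N=\{mk/t:\ m\in\{1,\dots,t+1\},\ k\in\mathbb Z^t,\ \|k\|_1\le t\}.
$$

Then $|N|\le(t+1)2^t\binom{2t}t\le16^t=M^{1/4}$.

Let $x_j'$ consist of the first $t$ coordinates of $x_j$, and put $m_j=\lfloor\|x_j'\|_1\rfloor+1\le t+1$. Rounding $tx_j'/m_j$ toward zero produces a point of $N$ at squared distance at most $m_j^2/t$ from $x_j'$. Minkowski's inequality gives

$$
\Big(\sum_j\mu_jm_j^2\Big)^{1/2}\le1+\sum_{i\le t}\sigma_i\le2\Lambda .
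$$

Also $\sum_{i>t}\sigma_i^2\le\sigma_{t+1}\Lambda\le\Lambda^2/t$. With $\delta_j=\mathrm{dist}(x_j,N)$, we obtain

$$
\sum_j\mu_j\delta_j^2\le5\Lambda^2/t. \tag{10}
$$

*Step 2: nearby points occupy few cells.* Let $K\ge1$ and $|x-a|\le\eta/K$. One coordinate $k$ of $c_\eta(x)-c_\eta(a)$ satisfies

$$
\mathbb E\,20^{|k|}\le1+\mathbb E\big[|\Delta|\,20^{1+|\Delta|}\big]\le1+K^{-1}\,\mathbb E\big[|\gamma_1|\,20^{1+|\gamma_1|}\big],
$$

where $\gamma_1$ is standard normal. Since $\frac{19}{21}2^{1/4}>1$, we can fix an absolute constant $K$ for which the right side is at most $\frac{19}{21}2^{1/4}$.

Fix $\eta$, and assign each $j$ with $K\delta_j\le\eta$ to a nearest point $a\in N$. Let $\nu_a$ be the mass assigned to $a$, and $\nu_a(c)$ the part of it lying in cell $c$. Apply Cauchy–Schwarz with the weights $20^{-\|c-c_\eta(a)\|_1}$, whose sum over $c$ is $(21/19)^L$. By Jensen's inequality and independence of the coordinates,

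$$
\mathbb E\sum_c\sqrt{\nu_a(c)}\le\Big(\frac{21}{19}\Big)^{L/2}\Big(\nu_a\Big(\frac{19}{21}2^{1/4}\Big)^L\Big)^{1/2}=M^{1/8}\sqrt{\nu_a}.
$$

The square root is subadditive, each mark satisfies $\mathbb E\sqrt\xi=M^{-1/2}$, and $\sum_a\sqrt{\nu_a}\le|N|^{1/2}\le M^{1/8}$. Hence

$$
\mathbb E\Big(\sum_{j:\,K\delta_j\le\eta}\mu_j\,\xi_\eta(c_\eta(x_j))\Big)^{1/2}\le M^{-1/4}. \tag{11}
$$

*Step 3: summation over scales.* By (10), the terms of $\sum_j\Phi(z_j)$ with $\eta<K\delta_j$ have total mean at most

$$
\frac43K^2\sum_j\mu_j\delta_j^2\le\frac{9K^2\Lambda^2}t .
$$

Use Jensen's inequality for these terms and (11) for the others. This gives

$$
g\le\frac{3K\Lambda}{\sqrt t}+\sum_\eta\eta\,M^{-1/4}\le\frac{(3K+2)\Lambda}{\sqrt t}.\qquad∎
$$

### D. Proof of Theorem 2

**Part (i).** For $d<2^{48}$, the Frobenius bound satisfies $\sqrt d\le6\sqrt{d/\ln d}$. For larger $d$, put

$$
g(S)=\frac{\sqrt t}{C_0}\,\mathbb E\Big(\sum_{j\in S}\Phi(z_j)\Big)^{1/2}.
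$$

This is an axis-aligned model by Section 3.1. Applying Theorem 4 to each $Z_S$ gives $g\le f\le8C_0\sqrt{d/t}\,g$.

**Part (ii).** Suppose $D>D_{\rm con}(Z)$ for every $Z$ with $d$ rows. Choose measurable maps $\pi_k:\mathbb R^d\to\mathbb R^d\setminus\{0\}$ with finite range such that $\pi_k(x)\to x$ and $|\pi_k(x)|\le|x|+1$. For the matrix listing the range of $\pi_k$, choose a concave model $g_k$ with $g_k\le f\le Dg_k$.

On a finite set of arguments, each $\varphi_\omega$ agrees with a nonnegative combination of functions $x\mapsto\min\{a,x\}$, by linear interpolation. Thus $g_k$ is a nonnegative combination of functions

$$
S\mapsto\min\Big\{1,\sum_{j\in S}h_j\Big\},\qquad h_j\in[0,1].
$$

Extend $g_k$ to tuples by counting multiplicities in these sums, and let $\pi_k$ act on matrices column by column. Theorem 3(i) gives

$$
\mathbb E\,g_k(\pi_kU)\le60\sum_{q\in Q}(s/q)^{1/4}\,\mathbb E\,g_k(\pi_kV_q).
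$$

The inequalities $g_k\le\|\cdot\|_*\le Dg_k$ hold on tuples without repetitions. On the image of any tuple $(x_j)$, both $g_k$ and the nuclear norm are at most $\sum_j(|x_j|+1)$, by subadditivity.

The columns of each batch are almost surely distinct, so their images under $\pi_k$ are eventually distinct. By dominated convergence, the contribution of tuples with repetitions tends to zero, and the expected nuclear norms converge. Hence

$$
\mathbb E\|U\|_*\le60D\sum_{q\in Q}(s/q)^{1/4}\,\mathbb E\|V_q\|_* .
$$

Since $\sum_{q\in Q}(q/s)^{1/4}<7$, Theorem 3(ii) gives $d\sqrt{s/6}\le420D\sqrt{rsd}$. Therefore

$$
\sup_ZD_{\rm con}(Z)\ge\frac{\sqrt{d/r}}{420\sqrt6}.
$$

As $r=O(\ln d)$, any $Z$ attaining half of this bound proves (ii). ∎

### E. Proof of Corollary 1

**Part (i).** Fix either cone of models. We view set functions as vectors indexed by the nonempty subsets.

Let $0<\Delta<D(Z)$. We claim that there are nonnegative weights $\mu,\nu$ on these subsets such that

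$$
\nu(g)\le\mu(g)\ \text{ for all models }g,\qquad\nu(f)\ge\Delta\,\mu(f)>0. \tag{12}
$$

If $\Delta\le1$, take $\mu=\nu\neq0$. Otherwise the cone is disjoint from the box $\{f/\Delta\le g\le f\}$. Some nonzero linear functional is then nonnegative on the cone and nonpositive on the box. Let $\mu$ and $\nu$ be its positive and negative parts. Maximizing over the box gives $\mu(f)\le\nu(f)/\Delta$. Also $\mu\ne0$, because the cone contains a strictly positive vector. This proves (12).

Choose $\mu',\nu'$ likewise for $Z'$ and $0<\Delta'<D(Z')$. If $g$ is a model for $Z\otimes Z'$, then $g(S\times S')$ is a model in each argument separately. Applying (12) twice gives

$$
(\nu\otimes\nu')(g)\le(\mu\otimes\mu')(g).
$$

The nuclear norm is multiplicative on product sets, so its value under $\nu\otimes\nu'$ is at least $\Delta\Delta'$ times its value under $\mu\otimes\mu'$. Hence $D(Z\otimes Z')\ge\Delta\Delta'$, which proves the first claim.

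For the second claim, Theorem 2(ii) supplies $d_0$ and $Z_0$ with $d_0$ rows such that $D_{\rm con}(Z_0)\ge d_0^{1/2-\varepsilon}$. The tensor powers of $Z_0$ have the required properties.

**Part (ii).** For independent uniform signs $\epsilon_j$, Khintchine's inequality [16] states that

$$
|a|/\sqrt2\le\mathbb E\Big|\sum_j\epsilon_ja_j\Big|\le|a| .
$$

For the upper bound, map $w$ to the random variable $\sum_j\epsilon_jw_j\sqrt{\Phi(z_j)}$. We have $\Phi(|w_j|z_j)=w_j^2\Phi(z_j)$ whenever $w_j\neq0$. Theorem 4, applied to the nonzero columns of $Z\,\mathrm{diag}(|w_1|,\dots,|w_n|)$, shows that this map has distortion $O(\sqrt{d/\log d})$. For $d<2^{48}$, use $|z_j|^2$ in place of $\Phi(z_j)$.

Conversely, suppose a linear map $J$ into $L_1$ satisfies

$$
\|Jw\|_1\le\|Z\,\mathrm{diag}(w)\|_*\le D\|Jw\|_1 .
$$

Average over the vectors $w$ that equal $\pm1$ on $S$ and vanish elsewhere. By Khintchine's inequality, the axis-aligned model

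$$
g(S)=\frac1{\sqrt2}\int\Big(\sum_{j\in S}(Je_j)^2\Big)^{1/2}
$$

satisfies $g\le f\le\sqrt2\,Dg$. Thus $D\ge D_{\rm ax}(Z)/\sqrt2$, and Theorem 2(ii) completes the proof. ∎
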